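\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\bm{X}}\newcommand{\bZ}{\bm{Z}}\newcommand{\bV}{\bm{V}}
\newcommand{\bT}{\bm{T}}\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}
\newcommand{\be}{\bm{e}}\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}
\newcommand{\bmu}{\bm{\mu}}\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bbeta}{\bm{\beta}}\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\Bayes}{\mathrm{Bayes}}\newcommand{\pgd}{\mathrm{pgd}}
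\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Clustering Stretched Mixtures: A Short Proof via Symmetry and Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the problem of clustering a balanced mixture of two elliptical distributions with unknown, non-spherical covariance. Wang, Yan and D\'iaz proved that perturbed gradient descent on their non-convex CURE loss estimates the optimal linear classifier at a nearly optimal rate, once the sample size $n$ is a large multiple of the dimension $d$. We give a short proof of their theorem under the same assumptions and for the same algorithm. It has two ingredients: (1) an error bound for the population loss, obtained from sign symmetries by comparing three scalars, and (2) one concentration inequality, which supplies every estimate needed for the empirical loss. We neither locate the saddle points nor prove local strong convexity. The argument also gives the rate $\sqrt{d/n}$, free of logarithms, at a lower confidence level.
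\end{abstract}

\section{Introduction}\label{sec:intro}

Clustering asks for hidden groups in unlabeled data. Methods based on variance or Euclidean distance can miss these groups when the clusters are long and thin, because the direction of largest spread need not separate them. A basic model of this situation is
\[
\bX_i=\bmu_0+\bmu Y_i+\bSigma^{1/2}\bZ_i\in\R^d,\qquad i=1,\dots,n,
\]
with hidden random signs $Y_i$, spherically symmetric noise $\bZ_i$ and unknown parameters. The informative direction is $\bSigma^{-1}\bmu$, which may be orthogonal to the leading principal component.

\citet{WYD20} proposed Clustering via Uncoupled REgression (CURE) for this model. It fits an affine function whose values on the sample are near $\pm1$ and have mean near zero. Their main theorem says that, for $n\ge Cd$, perturbed gradient descent from the origin finds the right affine function with error $O(\sqrt{(d/n)\log(n/d)})$ in $\tilde O(n/d+d^2/n)$ iterations.

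Their proof describes the whole landscape. It lists the critical points of a quartic surrogate, computes the Hessian at each, and bounds the gradient elsewhere by compactness. This description is carried over to the actual loss and then to the sample. The last passage takes four covering arguments, for absolute first moments, gradients, curvature and third moments. We show that most of this work can be avoided.

\paragraph{Main contributions.} We prove the full theorem of \citet{WYD20} by the following route.
\begin{itemize}
\item (\textbf{A direct error bound}) In suitable coordinates, the gradient of the quartic surrogate multiplies three blocks of the parameter by three scalars. Sign symmetry shows that the actual loss behaves in the same way, with an error proportional to each block. Comparing the scalars reduces the problem to an increasing function of one variable. This replaces the list of critical points, the Hessian matrices and the compactness argument.
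\item (\textbf{One concentration inequality}) A uniform bound for gradients, proved by contraction, also controls the sample mean, covariance and third moments. Curvature then follows from a finite difference, and large parameters are excluded by monotonicity along rays. Both deductions are deterministic.
\item (\textbf{A free confidence parameter}) The proof gives error $O(\sqrt{\tau/n})$ for any $d\le\tau\le n/C$. The original theorem is the case $\tau=d\log(n/d)$, and $\tau=d$ removes the logarithm.
\end{itemize}
Like the original proof, ours cites the general convergence theorem of \citet{JGN17} for the optimizer. The only other outside results are the textbook facts stated in Appendix~\ref{app:technical}.

Section~\ref{sec:setup} fixes the model and the loss. Section~\ref{sec:theory} states the results and explains the argument, and Section~\ref{sec:discussion} comments on the assumptions. The appendices contain complete proofs.

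\paragraph{Related work.} The closest work is \citet{WYD20}, which contains the only earlier proof of the theorem that we know. The model, the loss and the choice of algorithm are theirs. We also keep four of their ideas: comparing the loss with a quartic, using symmetry to find the target on the signal axis, testing curvature along that axis, and bounding the variation of the Hessian by truncated third moments.

CURE is a relative of projection pursuit. That extreme kurtosis identifies Fisher's discriminant goes back to \citet{PP01}; see \citet{RNV21} for large-sample theory and \citet{GG26} for the effect of the search dimension. The use of isotropic position for mixtures follows \citet{BV08}. Other procedures for unknown covariance are studied by \citet{DDW21} for Gaussian mixtures and by \citet{FZ26} for elliptical ones.

On the technical side, \citet{MBM18} transfer population landscapes to samples through uniform convergence of gradients and Hessians. The gradient bound in the original proof is that of \citet{Wan19}. Our plan is closer to \citet{FSS18}, who combine a gradient inequality for the population risk with Rademacher contraction. Their inequality makes every critical point a global minimizer, which fails for CURE, so ours carries a curvature condition. Testing curvature along the signal is familiar from phase retrieval \citep{SQW18,CHLW22}. The finite-difference step is the classical interpolation argument of \citet{Lan13}. Second-order guarantees from approximate function values or gradients also appear in \citet{JLG18}.

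\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\En$ for the average over the $n$ observations. The letter $\bu$ always denotes a unit vector. For $j=1,2$, let $\|\xi\|_{\psi_j}=\sup_{q\ge1}q^{-1/j}(\E|\xi|^q)^{1/q}$, and for vectors let $\|\bZ\|_{\psi_2}=\sup_{\bu}\|\bu^\top\bZ\|_{\psi_2}$. A \emph{constant} is a positive number that depends only on $M$, $\kappa_0$ and $a$, introduced below. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants, and $\tilde O(\cdot)$ also hides powers of $\log n$.

\section{Problem setup}\label{sec:setup}

\subsection{Elliptical mixture model}

\begin{model}\label{model}
The observations are $n$ independent copies of $\bX=\bmu_0+\bmu Y+\bSigma^{1/2}\bZ\in\R^d$. For fixed numbers $M\ge1$ and $\kappa_0>0$, we assume the following.
\begin{itemize}
\item (\textbf{Labels}) $Y$ is uniform on $\{\pm1\}$ and independent of $\bZ=(Z_1,\dots,Z_d)$.
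\item (\textbf{Noise}) $\bZ$ is spherically symmetric, $\E\bZ\bZ^\top=\bI$ and $\|\bZ\|_{\psi_2}\le M$.
\item (\textbf{Kurtosis}) $\kappa=\E Z_1^4$ exceeds $3+\kappa_0$.
\item (\textbf{Scale}) $\|\bmu_0\|\le M$, while $\|\bmu\|$ and the eigenvalues of $\bSigma\succ0$ lie in $[1/M,M]$.
\end{itemize}
\end{model}

A vector $\bgamma=(\alpha,\bbeta)\in\R\times\R^d$ represents the classifier $\sgn(\alpha+\bbeta^\top\bX)$. The target, up to sign and scale, is Fisher's rule. Following \citet{WYD20}, we denote it by
\[
\bgamma^{\Bayes}=(-\bmu_0^\top\bSigma^{-1}\bmu,\ \bSigma^{-1}\bmu).
\]

\subsection{The CURE loss}

Let $h(x)=(x^2-1)^2/4$, and fix numbers $b\ge2a>2$ that do not vary with $n$ or $d$. Let $f$ be the even $C^2$ function with
\begin{equation}\label{eq:f}
f(x)=h(x)\quad\text{for }|x|\le a,\qquad
f''(x)=(3a^2-1)\,\frac{\max\{b-|x|,0\}}{b-a}\quad\text{for }|x|\ge a.
\end{equation}
This is the clipped quartic of \citet{WYD20}, described through its second derivative. Their loss is
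\[
\hat L(\bgamma)=\En f(\alpha+\bbeta^\top\bX)+\tfrac12\big(\alpha+\bbeta^\top\En\bX\big)^2 .
\]

\subsection{Isotropic coordinates}

The following change of variables is used only in the analysis. Put $\nu=\|\bSigma^{-1/2}\bmu\|\asymp1$ and $p=\nu^2/(1+\nu^2)$. Choose an orthogonal matrix $\bm O$ whose first row is $(\bSigma^{-1/2}\bmu)^\top/\nu$, and set
\[
\bH=\diag(\sqrt{1-p},1,\dots,1)\,\bm O\bSigma^{-1/2},\qquad
\bT=\begin{pmatrix}1&\bm0^\top\\-\bH\bmu_0&\bH\end{pmatrix},\qquad
\bV=\bT\begin{pmatrix}1\\ \bX\end{pmatrix}.
\]
Since $\bm O\bZ$ has the same law as $\bZ$, we rename it $\bZ$. Then
\[
\bV=(1,U,Z_2,\dots,Z_d),\qquad U=\sqrt p\,Y+\sqrt{1-p}\,Z_1,\qquad
\E\bV\bV^\top=\bI,\qquad\|\bV\|_{\psi_2}\le M+2 .
\]
With $\be=(0,1,0,\dots,0)\in\R^{d+1}$, we have
\begin{equation}\label{eq:T}
\|\bT\|+\|\bT^{-1}\|\lesssim1,\qquad \bT^\top\be=\frac{\bgamma^{\Bayes}}{\nu\sqrt{1+\nu^2}} .
\end{equation}
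Write $\bgamma=\bT^\top\btheta$ and $\btheta=(s,t,\bv)\in\R\times\R\times\R^{d-1}$. Here $s$ is the intercept, $t$ is the weight on the signal, and $\bv$ holds the weights on pure noise. The empirical and population losses become
\[
\hat F(\btheta)=\hat L(\bT^\top\btheta)=\En f(\btheta^\top\bV)+\tfrac12(\btheta^\top\En\bV)^2,
\qquad F(\btheta)=\E f(\btheta^\top\bV)+\tfrac12s^2 .
\]

\section{Theoretical analysis}\label{sec:theory}

\subsection{Main results}

Perturbed gradient descent takes gradient steps and occasionally adds a small random vector when the gradient is small. It is written out as Algorithm~\ref{alg} in Appendix~\ref{app:pgd}. Its main inputs are smoothness bounds $\ell,\rho$ and a tolerance $\varepsilon$.

\begin{theorem}[Main result]\label{thm:main}
Assume Model~\ref{model} and $b\ge2a\ge C_0$, where $C_0$ is sufficiently large in terms of $M$ and $\kappa_0$. There are constants $C,\ell,\eta$ and a number $c\asymp1$, determined by $f$, $\nu$ and the law of $Z_1$, with the following property. Let $d\le\tau\le n/C$, and run Algorithm~\ref{alg} on $\hat L$ from $\bm0$ with
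\[
\rho=\ell\max\{1,\tau/\sqrt n\},\qquad
\varepsilon=\min\{\sqrt{\tau/n},\ \eta^2/\rho\},\qquad
\Delta=1/4,\qquad \delta_{\pgd}\in[n^{-11},n^{-10}].
\]
With probability at least $1-4e^{-\tau}-2e^{-\sqrt n}-n^{-10}$, it stops after $O\big((n/\tau+\tau^2/n)\log^4n\big)$ iterations and returns a point $\hat\bgamma$ with
\[
\dist\big(\hat\bgamma,\{\pm c\bgamma^{\Bayes}\}\big)\lesssim\sqrt{\tau/n}.
\]
One may replace $\ell$ by any larger constant and $\eta$ by any smaller one.
\end{theorem}

To recover Theorem~1 of \citet{WYD20}, take $\tau=d\log(n/d)$. This is admissible once $n/d$ exceeds a constant. With probability at least
\[
1-4\big[(d/n)^d+e^{-n^{1/3}}+n^{-10}\big],
\]
the algorithm then stops after $\tilde O(n/d+d^2/n)$ iterations with error $O(\sqrt{(d/n)\log(n/d)})$. The tuning also agrees with theirs: the two further terms in their tolerance, $\ell^2/\rho$ and a constant, are inactive when $\eta\le\ell$ and $n/d$ is large. Taking $\tau=d$ instead gives error $O(\sqrt{d/n})$, with $e^{-d}$ in place of $(d/n)^d$.

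Their bound on the excess risk follows as well. Let $\mathcal R(\bgamma)=\min_{\pm}\PP\big(\pm\sgn(\alpha+\bbeta^\top\bX)\ne Y\big)$ for a fresh pair $(\bX,Y)$.

\begin{corollary}[Misclassification rate]\label{cor:risk}
Suppose also that $Z_1$ has a $C^1$ density which, together with its derivative, is bounded by a constant. On the event of Theorem~\ref{thm:main}, $\mathcal R(\hat\bgamma)\le\mathcal R(\bgamma^{\Bayes})+O(\tau/n)$.
\end{corollary}

\subsection{Sketch of proof}

The algorithm returns a point with a small gradient and almost no negative curvature. We bound the error of such a point directly, first for $F$ and then for $\hat F$. Fix $\delta>0$, depending only on $M$ and $\kappa_0$, such that
\begin{equation}\label{eq:delta}
15\kappa\delta\le p\min\{\kappa-3,1\}.
\end{equation}
This is possible because $\kappa\le16M^4$ and $\nu^2\ge M^{-3}$. In particular $\delta\le1/(15\kappa)$. Both propositions below assume Model~\ref{model} and $b\ge2a\ge C_0$.

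\begin{proposition}[Population loss]\label{prop:pop}
There is $t^\star\in[1/(2\sqrt\kappa),2]$, determined by $f$, $p$ and the law of $Z_1$, such that:
\begin{enumerate}
\item $\bu^\top\nabla F(2\bu)\ge5$ for every unit vector $\bu$;
\item if $\|\btheta\|\le2$ and $\partial_t^2F(\btheta)\ge-\delta$, then $\dist(\btheta,\{\pm t^\star\be\})\lesssim\|\nabla F(\btheta)\|$.
\end{enumerate}
\end{proposition}

The idea behind the second part is as follows. Up to small errors, $\nabla F=(As,Bt,D\bv)$ for three scalars satisfying
\[
A\ge\|\btheta\|^2,\qquad B\le\kappa\|\btheta\|^2-1,\qquad D-B\gtrsim t^2+\|\bv\|^2 .
\]
At a stationary point, either $B=0$, or $t=0$ and $B$ is the curvature in $t$. Nonnegative curvature thus gives $B\ge0$ in both cases. It follows that $\btheta\ne\bm0$, so $A>0$ and $s=0$. Then $D>B\ge0$, so $\bv=\bm0$. Only an equation in $t$ remains.

\begin{proposition}[Empirical loss]\label{prop:emp}
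There is a constant $C$ such that, for $d\le\tau\le n/C$, the following hold with probability at least $1-4e^{-\tau}-2e^{-\sqrt n}$:
\begin{enumerate}
\item $\nabla\hat F$ is $O(1)$-Lipschitz and $\nabla^2\hat F$ is $O(1+\tau/\sqrt n)$-Lipschitz on $\R^{d+1}$;
\item every $\btheta\in\R^{d+1}$ with $\|\nabla\hat F(\btheta)\|\le1$ and $\partial_t^2\hat F(\btheta)\ge-\delta/2$ satisfies
\[
\dist(\btheta,\{\pm t^\star\be\})\lesssim\|\nabla\hat F(\btheta)\|+\sqrt{\tau/n}.
\]
\end{enumerate}
\end{proposition}

The first part lets us apply the theorem of \citet{JGN17}. The second turns its conclusion into Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

The proof shows what each assumption contributes. Positive excess kurtosis provides the gap $D-B$, which forces the noise weights to vanish. For $\kappa=3$ this gap closes on the hyperplane $t=0$, so our argument, like the original one, does not cover Gaussian noise.

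Spherical symmetry enters Theorem~\ref{thm:main} only through sign symmetries and a fourth moment. It can therefore be replaced by two weaker conditions: $\E(\bu^\top\bZ)^4=\kappa$ for all $\bu$, and the law of $\bZ$ is invariant under both $\bZ\mapsto-\bZ$ and reflection in the hyperplane orthogonal to $\bSigma^{-1/2}\bmu$. Unbalanced classes destroy the symmetry in $t$, and it would be interesting to find an equally direct error bound for them.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Step 1: properties of $f$}

\begin{lemma}\label{lem:f}
The function $f$ in \eqref{eq:f} satisfies:
\begin{enumerate}
\item $f\ge0$, $|f''|\le3a^2$, and $f''$ is $6a$-Lipschitz;
\item $|f''(x)-h''(x)|\le3x^4/a^2$ for all $x$;
\item $xf'(rx)\ge xf'(2x)-|x|$ for all $x$ and all $r\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{eq:f}, $h''(x)=3x^2-1$ and $b-a\ge a$. For part 2, the difference vanishes when $|x|\le a$, and otherwise $0\le f''(x)\le h''(x)\le3x^4/a^2$. For part 3, note that $f''\ge-1$ on $[0,1]$ and $f''\ge0$ on $[1,\infty)$. Hence $f'(y)\ge f'(z)-1$ whenever $y\ge z\ge0$, and the claim follows because $f'$ is odd.
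\end{proof}

\subsection{Step 2: the population loss (proof of Proposition~\ref{prop:pop})}

\paragraph{Three scalars.} Define $Q$ as $F$ with $h$ in place of $f$. Put $w^2=t^2+\|\bv\|^2$ and $\sigma^2=w^2-pt^2$. By spherical symmetry,
\begin{equation}\label{eq:law}
\btheta^\top\bV\ \overset{d}{=}\ s+\sqrt p\,tY+\sigma Z_1 .
\end{equation}
Expanding the second and fourth moments gives
\[
4Q=s^4+6s^2w^2+3w^4+(\kappa-3)\sigma^4-2p^2t^4-2w^2+1 .
\]
Thus $\nabla Q=(As,Bt,D\bv)$, where
\[
A=s^2+3w^2,\qquad D=3\|\btheta\|^2+(\kappa-3)\sigma^2-1,\qquad
B=D-p\big[(\kappa-3)\sigma^2+2pt^2\big].
\]
From $\sigma^2+pt^2=w^2$ and \eqref{eq:delta}, we obtain
\begin{equation}\label{eq:ABD}
A\ge\|\btheta\|^2,\qquad B+15\kappa\delta w^2\le D\le\kappa\|\btheta\|^2-1 .
\end{equation}
The coefficient of $t^2$ in $B$ is $K=3+(\kappa-3)(1-p)^2-2p^2\in[1,\kappa]$. So $\partial_t^2Q=B+2Kt^2$, and $B=Kt^2-1$ at $\btheta=t\be$.

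\paragraph{The effect of clipping.} For $\|\btheta\|\le2$, Lemma~\ref{lem:f}(2) and H\"older's inequality give
\begin{equation}\label{eq:clip}
\|\nabla^2F(\btheta)-\nabla^2Q(\btheta)\|
\le\frac3{a^2}\sup_{\bu}\E\big[(\btheta^\top\bV)^4(\bu^\top\bV)^2\big]
\le\frac{48}{a^2}\sup_{\bu}\E(\bu^\top\bV)^6\le\delta .
\end{equation}
The sixth moments are bounded in terms of $M$, and we choose $C_0$ so that the last inequality holds.

Both $F$ and $Q$ are even in $t$ and even in $\bv$, by \eqref{eq:law}. They are even in $\btheta$, and hence in $s$ too. So the derivative of $F-Q$ in any one of the three blocks vanishes where that block is zero. Integrating \eqref{eq:clip} along that block gives, for $\|\btheta\|\le2$,
\begin{equation}\label{eq:blocks}
|\partial_sF-As|\le\delta|s|,\qquad
|\partial_tF-Bt|\le\delta|t|,\qquad
\|\nabla_{\bv}F-D\bv\|\le\delta\|\bv\| .
\end{equation}
In particular $\|\nabla F-\nabla Q\|\le2\delta$ on this ball. Since $\E(\bu^\top\bV)^2=1$, part 1 follows from
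\[
\bu^\top\nabla F(2\bu)\ge8\,\E(\bu^\top\bV)^4-2\,\E(\bu^\top\bV)^2-2\delta\ge6-2\delta\ge5 .
\]

\paragraph{The signal axis.} Let $t_0=1/(2\sqrt\kappa)$ and $\psi(t)=\partial_tF(t\be)/t=\E[Uf'(tU)]/t$ for $t\in[t_0,2]$. By \eqref{eq:blocks}, $|\psi(t)-(Kt^2-1)|\le\delta$, so $\psi(t_0)<0<\psi(2)$. By \eqref{eq:clip} and $t_0^2\ge2\delta$,
\[
t\psi'(t)=\partial_t^2F(t\be)-\psi(t)\ge2Kt^2-2\delta\ge t^2 .
\]
Hence $\psi'\ge t_0$, the function $\psi$ has a unique zero $t^\star\in[t_0,2]$, and
\begin{equation}\label{eq:axis}
|t-t^\star|\le|\psi(t)|/t_0\le4\kappa\,|\partial_tF(t\be)|\qquad\text{for }t\in[t_0,2].
\end{equation}

\paragraph{The error bound.} Let $\btheta$ be as in part 2 and put $g=\|\nabla F(\btheta)\|$. By symmetry we may assume $t\ge0$. We may also assume $g\le\delta^2$, since otherwise $\|\btheta-t^\star\be\|\le4\le4g/\delta^2$. From \eqref{eq:blocks},
\[
(|B|-\delta)\,t\le g,\qquad(A-\delta)|s|\le g,\qquad(D-\delta)\|\bv\|\le g .
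\]
We use these three inequalities in turn.
\begin{enumerate}
\item If $B<-3\delta$, then $t\le\delta/2$, and \eqref{eq:clip} gives $\partial_t^2F\le B+2\kappa t^2+\delta<-\delta$. This contradicts the hypothesis, so $B\ge-3\delta$. By \eqref{eq:ABD}, $\|\btheta\|^2\ge(1+B)/\kappa\ge1/(2\kappa)$.
\item Now $A\ge1/(2\kappa)\ge2\delta$, so $|s|\le g/\delta\le\delta$. Therefore $w^2=\|\btheta\|^2-s^2\ge1/(3\kappa)$.
\item By \eqref{eq:ABD}, $D\ge-3\delta+5\delta=2\delta$, so $\|\bv\|\le g/\delta\le\delta$. Therefore $t^2=w^2-\|\bv\|^2\ge1/(4\kappa)$.
\end{enumerate}
We have shown that $\|\btheta-t\be\|\le2g/\delta$ and $t\in[t_0,2]$. Since $\|\nabla^2F\|\le3a^2+1$ everywhere, it follows that $|\partial_tF(t\be)|\lesssim g$. Then \eqref{eq:axis} gives $|t-t^\star|\lesssim g$, which proves part 2. \qed

\subsection{Step 3: the empirical loss (proof of Proposition~\ref{prop:emp})}

The sample is controlled by the next lemma, proved in Appendix~\ref{app:technical}. Its second part is a consequence of its first.

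\begin{lemma}\label{lem:conc}
Let $\bV$ be any random vector in $\R^m$ with $\|\bV\|_{\psi_2}\lesssim1$. Take $n$ independent copies, and let $m/2\le\tau\le n$.
\begin{enumerate}
\item If $\phi:\R\to\R$ is $1$-Lipschitz and $\phi(0)=0$, then with probability at least $1-e^{-\tau}$,
\[
\sup_{\|\btheta\|\le3}\big\|(\En-\E)[\phi(\btheta^\top\bV)\bV]\big\|\lesssim\sqrt{\tau/n}.
\]
\item With probability at least $1-2e^{-\tau}$, we have $\sup_{\bu}\En|\bu^\top\bV|^3\lesssim1+\tau/\sqrt n$.
\end{enumerate}
\end{lemma}

Put $\zeta=\sqrt{\tau/n}$, which is as small as we wish when $C$ is large. Apply part 1 with $\phi(x)=x$ and with $\phi=f'/(3a^2)$. Apply part 2 to $\bV$, and also to the scalar $U$ with $\sqrt n$ in place of $\tau$. With probability at least $1-4e^{-\tau}-2e^{-\sqrt n}$,
\begin{gather}
\|\En\bV\bV^\top-\bI\|\lesssim\zeta,\qquad
\sup_{\|\btheta\|\le3}\big\|(\En-\E)[f'(\btheta^\top\bV)\bV]\big\|\lesssim\zeta,\label{eq:event1}\\
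\sup_{\bu}\En|\bu^\top\bV|^3\lesssim1+\tau/\sqrt n,\qquad \En|U|^3\lesssim1 .\label{eq:event2}
\end{gather}
We argue deterministically on this event. The first columns of $\En\bV\bV^\top$ and $\bI$ are $\En\bV$ and $\E\bV$, so $\|\En\bV-\E\bV\|\lesssim\zeta$. The penalties in $\hat F$ and $F$ have gradients $(\btheta^\top\En\bV)\En\bV$ and $(\btheta^\top\E\bV)\E\bV$. Thus \eqref{eq:event1} yields
\begin{equation}\label{eq:grad}
\sup_{\|\btheta\|\le3}\|\nabla\hat F(\btheta)-\nabla F(\btheta)\|\lesssim\zeta .
\end{equation}

\paragraph{Smoothness.} We have
\[
\nabla^2\hat F(\btheta)=\En[f''(\btheta^\top\bV)\bV\bV^\top]+(\En\bV)(\En\bV)^\top .
\]
Its norm is $O(1)$ by Lemma~\ref{lem:f}(1) and \eqref{eq:event1}. The same lemma and H\"older's inequality give
\[
\|\nabla^2\hat F(\btheta)-\nabla^2\hat F(\btheta')\|
\le6a\sup_{\bu}\En\big[|(\btheta-\btheta')^\top\bV|(\bu^\top\bV)^2\big]
\le6a\|\btheta-\btheta'\|\sup_{\bu}\En|\bu^\top\bV|^3 .
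\]
Together with \eqref{eq:event2}, this proves part 1 of the proposition.

\paragraph{Localization.} Let $\btheta$ be as in part 2 of the proposition. For any $\bu$ and $r\ge2$, Lemma~\ref{lem:f}(3) gives
\[
\bu^\top\nabla\hat F(r\bu)=\En\big[(\bu^\top\bV)f'(r\bu^\top\bV)\big]+r(\bu^\top\En\bV)^2
\ge\bu^\top\nabla\hat F(2\bu)-\En|\bu^\top\bV| .
\]
By Proposition~\ref{prop:pop}(1) and \eqref{eq:grad}, $\bu^\top\nabla\hat F(2\bu)\ge5-O(\zeta)$. By \eqref{eq:event1} and the Cauchy--Schwarz inequality, $\En|\bu^\top\bV|\le1+O(\zeta)$. So $\|\nabla\hat F(r\bu)\|>1$ when $C$ is large, and we conclude that $\|\btheta\|<2$.

\paragraph{Curvature.} For $y\in[0,1]$, let $G(y)=\partial_t(\hat F-F)(\btheta+y\be)$. Then $|G(y)|\lesssim\zeta$ by \eqref{eq:grad}. The derivative
\[
G'(y)=(\En-\E)\big[f''(\btheta^\top\bV+yU)U^2\big]+(\En U)^2
\]
is Lipschitz with constant $6a(\En|U|^3+\E|U|^3)\lesssim1$. Taylor's formula with $y=\sqrt\zeta$ gives
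\[
|G'(0)|\le\frac{|G(y)-G(0)|}{y}+O(y)\lesssim\sqrt\zeta .
\]
Hence $\partial_t^2F(\btheta)\ge-\delta/2-O(\sqrt\zeta)\ge-\delta$ when $C$ is large. Proposition~\ref{prop:pop}(2) now applies, and with \eqref{eq:grad} it gives
\[
\dist(\btheta,\{\pm t^\star\be\})\lesssim\|\nabla F(\btheta)\|\lesssim\|\nabla\hat F(\btheta)\|+\zeta .
\]
This proves part 2. \qed

\subsection{Step 4: perturbed gradient descent}\label{app:pgd}

\begin{algo}[Perturbed gradient descent; \citealp{JGN17}]\label{alg}
The inputs are $\ell,\rho,\varepsilon,\Delta,\delta_{\pgd}$, and $c_{\pgd}$ is a sufficiently small absolute constant. Set
\[
\chi=3\max\Big\{\log\frac{(d+1)\ell\Delta}{c_{\pgd}\varepsilon^2\delta_{\pgd}},4\Big\},\quad
g_{\rm th}=\frac{\sqrt{c_{\pgd}}\,\varepsilon}{\chi^2},\quad
f_{\rm th}=\frac{c_{\pgd}}{\chi^3}\sqrt{\frac{\varepsilon^3}{\rho}},\quad
k_{\rm th}=\frac{\chi\ell}{c_{\pgd}^2\sqrt{\rho\varepsilon}},
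\]
with $k_{\rm th}$ read as an integer. Start with $\bgamma=\bm0$ and $k_0=-k_{\rm th}-1$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $\|\nabla\hat L(\bgamma)\|\le g_{\rm th}$ and $k-k_0>k_{\rm th}$, store $\tilde\bgamma=\bgamma$ and $k_0=k$. In that case also add to $\bgamma$ a uniform random vector from the centered ball of radius $g_{\rm th}/\ell$.
\item If $k-k_0=k_{\rm th}$ and $\hat L(\bgamma)>\hat L(\tilde\bgamma)-f_{\rm th}$, return $\hat\bgamma=\tilde\bgamma$.
\item Replace $\bgamma$ by $\bgamma-(c_{\pgd}/\ell)\nabla\hat L(\bgamma)$.
\end{enumerate}
\end{algo}

\begin{theorem}[{\citealp[Theorem 3]{JGN17}}]\label{thm:jin}
Let $\hat L:\R^{d+1}\to\R$ be any function with an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Let $\delta_{\pgd}>0$, $0<\varepsilon\le\ell^2/\rho$ and $\Delta\ge\hat L(\bm0)-\inf\hat L$. With probability at least $1-\delta_{\pgd}$, Algorithm~\ref{alg} stops after
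\[
O\Big(\frac{\ell\Delta}{\varepsilon^2}\log^4\frac{(d+1)\ell\Delta}{\varepsilon^2\delta_{\pgd}}\Big)
\]
iterations, and its output satisfies $\|\nabla\hat L(\hat\bgamma)\|\le\varepsilon$ and $\nabla^2\hat L(\hat\bgamma)\succeq-\sqrt{\rho\varepsilon}\,\bI$.
\end{theorem}

Condition on a sample in the event of Proposition~\ref{prop:emp}. By its first part and \eqref{eq:T}, the CURE loss meets both Lipschitz conditions when $\ell$ is a large constant. Choose a constant $\eta\le\ell$ with $\eta\|\bT\|^2\le\delta/2$. Then $\varepsilon\le\ell^2/\rho$. Also $\hat L\ge0$ and $\hat L(\bm0)=1/4$, so Theorem~\ref{thm:jin} applies. The iteration bound follows from
\[
\varepsilon^{-2}=\max\{n/\tau,\ \rho^2/\eta^4\}\lesssim n/\tau+\tau^2/n\le2n .
\]
Write $\hat\bgamma=\bT^\top\hat\btheta$. Since $\sqrt{\rho\varepsilon}\le\eta$,
\[
\|\nabla\hat F(\hat\btheta)\|\le\|\bT\|\sqrt{\tau/n},\qquad
\partial_t^2\hat F(\hat\btheta)\ge-\eta\|\bT\|^2\ge-\delta/2 .
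\]
The first bound is at most $1$ when $C$ is large, so Proposition~\ref{prop:emp}(2) gives $\dist(\hat\btheta,\{\pm t^\star\be\})\lesssim\sqrt{\tau/n}$. Applying $\bT^\top$ and using \eqref{eq:T} gives the error bound with $c=t^\star/(\nu\sqrt{1+\nu^2})$. Adding the two failure probabilities completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Corollary~\ref{cor:risk}}

Let $\Phi$ be the distribution function of $Z_1$. By \eqref{eq:law}, for $\sigma>0$ the rule $\sgn(\btheta^\top\bV)$ errs with probability
\[
J(\btheta)=\frac12\Phi\Big(\frac{s-\sqrt p\,t}{\sigma}\Big)+\frac12\Phi\Big(\frac{-s-\sqrt p\,t}{\sigma}\Big).
\]
This function is even in $s$ and in $\bv$. On the ray $\{t\be:t>0\}$ it equals $\Phi(-\nu)=\mathcal R(\bgamma^{\Bayes})$. Hence $\nabla J(t^\star\be)=\bm0$. Within distance $t^\star/2$ of $t^\star\be$ we have $\sigma\asymp1$, so $\|\nabla^2J\|\lesssim1$. Taylor's formula gives
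\[
\mathcal R(\bT^\top\btheta)\le\mathcal R(\bgamma^{\Bayes})+O(\|\btheta-t^\star\be\|^2)
\]
on that ball, and outside it the bound is trivial. Apply this to whichever of $\pm\hat\btheta$ is nearer to $t^\star\be$. \qed

\section{Technical tools and proof of Lemma~\ref{lem:conc}}\label{app:technical}

We use four standard facts. Below, $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs, independent of the sample, and $\lambda>0$.
\begin{enumerate}
\item[(a)] \emph{Symmetrization} \citep[Lemma 2.3.1]{VW96}. For a countable class of integrable functions $\varphi$,
\[
\E\exp\Big(\lambda n\sup_\varphi|(\En-\E)\varphi(\bV)|\Big)\le\E\exp\Big(2\lambda\sup_\varphi\Big|\sum_i\epsilon_i\varphi(\bV_i)\Big|\Big).
\]
\item[(b)] \emph{Contraction} \citep[Theorem 4.12]{LT91}. If $\mathcal S\subset\R^n$ is bounded and each $\phi_i$ is $1$-Lipschitz with $\phi_i(0)=0$, then
\[
\E\exp\Big(\lambda\sup_{\bm x\in\mathcal S}\Big|\sum_i\epsilon_i\phi_i(x_i)\Big|\Big)\le\E\exp\Big(2\lambda\sup_{\bm x\in\mathcal S}\Big|\sum_i\epsilon_ix_i\Big|\Big).
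\]
\item[(c)] \emph{Nets} \citep[Lemmas 5.2 and 5.3]{Ver12}. There is a set $\mathcal N$ of at most $5^m$ unit vectors such that $\|\bm x\|\le2\max_{\bu\in\mathcal N}\bu^\top\bm x$ for all $\bm x\in\R^m$.
\item[(d)] \emph{Scalar bounds} \citep[Lemmas 5.5 and 5.15]{Ver12}. For absolute constants $c_1,C_1>0$, we have $\PP(|\xi|>y)\le\exp(1-c_1y^2/\|\xi\|_{\psi_2}^2)$ for $y\ge0$. If $\E\xi=0$ and $\lambda\|\xi\|_{\psi_1}\le c_1$, then $\E e^{\lambda\xi}\le\exp(C_1\lambda^2\|\xi\|_{\psi_1}^2)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
\emph{Part 1.} Fix $\bu\in\mathcal N$, put $\xi_i=\bu^\top\bV_i$, and let
\[
S_{\bu}=n\sup_{\|\btheta\|\le3}\big|(\En-\E)[\phi(\btheta^\top\bV)\,\bu^\top\bV]\big| .
\]
By continuity, the supremum may be taken over a countable set. Apply (a). Then, given the sample, apply (b) with $x_i=\xi_i\btheta^\top\bV_i$ and $\phi_i(x)=\xi_i\phi(x/\xi_i)$, where $\phi_i=0$ if $\xi_i=0$. Together with (c), this gives
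\begin{align*}
\E e^{\lambda S_{\bu}}
&\le\E\exp\Big(2\lambda\sup_{\|\btheta\|\le3}\Big|\sum_i\epsilon_i\xi_i\phi(\btheta^\top\bV_i)\Big|\Big)\\
&\le\E\exp\Big(12\lambda\Big\|\sum_i\epsilon_i\xi_i\bV_i\Big\|\Big)
\le\sum_{\bu'\in\mathcal N}\E\exp\Big(24\lambda\sum_i\epsilon_i\xi_i\bV_i^\top\bu'\Big).
\end{align*}
The variables $\epsilon_i\xi_i\bV_i^\top\bu'$ are independent and centered. By the Cauchy--Schwarz inequality, their $\psi_1$ norms are at most $2\|\bV\|_{\psi_2}^2\lesssim1$. Take $\lambda=c_2\sqrt{\tau/n}$ with a small constant $c_2$. Then (d) gives $\E e^{\lambda S_{\bu}}\le5^me^{\tau}$. Since $m\le2\tau$, Markov's inequality and a union bound yield
\[
\PP\Big(\max_{\bu\in\mathcal N}S_{\bu}>9\tau/\lambda\Big)\le25^me^{-8\tau}\le e^{-\tau}.
\]
By (c), the supremum in the lemma is at most $2\max_{\bu\in\mathcal N}S_{\bu}/n$. This proves part 1.

\emph{Part 2.} Let $R=C_2\sqrt{\tau+\log n}$ with a large constant $C_2$. By (c) and (d),
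\[
\PP\Big(\max_i\|\bV_i\|>R\Big)\le n5^m\exp\Big(1-\frac{c_1R^2}{4\|\bV\|_{\psi_2}^2}\Big)\le e^{-\tau}.
\]
The function $\phi(x)=x\min\{|x|,R\}$ is $2R$-Lipschitz and satisfies $x\phi(x)\le|x|^3$, with equality for $|x|\le R$. Apply part 1 to $\phi/(2R)$. With probability at least $1-2e^{-\tau}$, for every $\bu$,
\[
\En|\bu^\top\bV|^3=\bu^\top\En[\phi(\bu^\top\bV)\bV]
\le\E|\bu^\top\bV|^3+O\big(R\sqrt{\tau/n}\big)
\lesssim1+\frac{\tau+\log n}{\sqrt n}\lesssim1+\frac{\tau}{\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
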